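# Limits to the identification of hybrid models with continuous boxes

Claude

*Autonomous unpublished manuscript*

## Abstract

Fiedler and Schuppert identify the black boxes of smooth, monotone, generic hybrid trees from derivative data on a data base of dimension $d$, the largest number of inputs of a black box. They leave existence and stability aside, and point to Kolmogorov's superposition theorem as an obstacle to any theory without derivatives. We measure this obstacle for models with one layer of continuous black boxes between continuous white boxes.

Let the data base be a cell of dimension $k>d$. Let each black box have a single input, or else be fed by a topological submersion. We show that a fitting rule which is uniformly continuous in the sup norm, on a ball of data of radius $r$, has worst-case error at least $r$. For additive models we prove an asymptotically sharp trade-off between accuracy and stability. In particular, for any fixed inner functions of at least two variables, the outer functions in Kolmogorov's theorem cannot be chosen to depend uniformly continuously on the represented function.

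We also consider sums of $m$ single-input black boxes fed by generic continuous white boxes. A prescribed cell of dimension $k\ge2$ identifies these black boxes, up to constants, exactly when $k\ge m/2$.

## 1 Introduction

A process model assembled from known and unknown parts is useful when measurements pin down the unknown parts. The model should be able to fit the measurements, the fit should be unique, and small measurement errors should change it only slightly.

Fiedler and Schuppert [4] address uniqueness for *structured hybrid models*: compositions, along a tree, of known functions (white boxes) and unknown functions (black boxes). Their boxes are scalar, strictly monotone and of class $C^5$, and their white boxes are generic. Let $d$ be the maximal number of inputs of a black box. The 5-jet of the output $h$, along a suitably transverse *data base* of dimension $d$, then determines the black boxes up to trivial calibrations. It also determines $h$ on a *spanned set* of full dimension.

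For existence, [4] recalls a classical alternative. Smooth superpositions miss most data, by the results of Vitushkin; see [16]. Continuous superpositions need not miss any. By Kolmogorov's theorem [9] there are fixed continuous $\psi_{ji}$ such that every $h\in C([0,1]^n)$ takes the form

$$h(x)=\sum_{j=1}^{2n+1}u_j\Big(\sum_{i=1}^n\psi_{ji}(x_i)\Big) \tag{1.1}$$

with continuous $u_j$. Fiedler and Schuppert observe that uniqueness is lost in (1.1) once an inner function is also declared black. From Vitushkin's results they argue that stability requires differentiability of the data.

These arguments leave a loophole. Keep all inner functions of (1.1) white. Then every perturbed data set can be fitted, and Vitushkin's obstruction disappears. Well-designed white boxes might still give unique black boxes, or at least a stable way of choosing among them. We show that they cannot. We then ask what becomes of the dimension $d$ when smooth generic white boxes are replaced by continuous generic ones.

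Earlier work on (1.1) mostly concerns existence. On a compact metric space of dimension $k$, a generic family of $2k+1$ continuous inner functions represents all data [6, 13, 14]. For $k\ge2$, fewer never do [15]. Non-uniqueness is folklore for the usual constructions, and Ismailov [5] studies unique representation on sets without topology. Levin [10] proves openness of certain superposition operators in the topology of pointwise convergence. Dzhenzher and Freedman [2] study robustness under reparametrization of the hidden layer, with the target $h$ held fixed. Other work on compositional models, such as [3, 17], uses derivatives. To our knowledge, no published result excludes a uniformly continuous choice of outer functions. There is no obstruction from the Banach spaces alone, because $C([0,1]^k)$ is isomorphic to $C([0,1])$ by Milutin's theorem [12].

We now specify our setting. The data base $D$ is a *$k$-cell*, that is, a homeomorphic copy of $[0,1]^k$. The model is

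$$h(x)=\psi\big(u_1(\varphi_1(x)),\dots,u_m(\varphi_m(x))\big),\qquad x\in D. \tag{1.2}$$

The maps $\varphi_j:D\to\mathbb R^{d_j}$ and $\psi:\mathbb R^m\to\mathbb R$ are continuous and known. They may stand for entire networks of white boxes, branched or not. The black boxes are $u_j\in C(D_j)$, where $D_j:=\varphi_j(D)$. We call (1.2) *additive* if $\psi(y)=y_1+\dots+y_m$. All function norms are sup norms.

Our first assumption is that the data base exceeds the dimension used in [4]:

$$k>d:=\max_j d_j. \tag{1.3}$$

Our second assumption is that, for each $j$,

$$d_j=1,\quad\text{or else }\varphi_j\text{ is a topological submersion.} \tag{1.4}$$

The latter means that, near each interior point of $D$, the map $\varphi_j$ consists of the first $d_j$ components of a local homeomorphism to $\mathbb R^k$. This is the continuous form of the transversality required in [4]. Nothing is assumed for single-input black boxes.

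Let $\mathcal H$ be a dense subset of a closed ball $\{\|h-h_*\|\le r\}$ in $C(D)$, with $r>0$. A *rule* is any collection of maps $S_j:\mathcal H\to C(D_j)$, assigning black boxes $u_j=S_jh$ to the data $h$. Its *misfit* and its *jumps* are

$$\eta:=\sup_{h\in\mathcal H}\big\|\psi\big((S_1h)\circ\varphi_1,\dots,(S_mh)\circ\varphi_m\big)-h\big\|, \tag{1.5}$$

$$\varepsilon_j:=\lim_{\delta\downarrow0}\ \sup\{\|S_jh-S_j\tilde h\|;\ h,\tilde h\in\mathcal H,\ \|h-\tilde h\|\le\delta\}. \tag{1.6}$$

The rule is uniformly continuous precisely when all jumps vanish. If $h_*$ is itself an output of the model, the rule which ignores the data and always returns black boxes for $h_*$ has misfit $r$. Our main result says that no uniformly continuous rule does better.

**Theorem 1.1** *Consider the model (1.2) under assumptions (1.3), (1.4).*

*(i) Every uniformly continuous rule has misfit $\eta\ge r$.*

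*(ii) If the model is additive, every rule satisfies*

$$\varepsilon_1+\dots+\varepsilon_m\ \ge\ 2(r-\eta). \tag{1.7}$$

*(iii) The factor 2 in (1.7) is optimal as $m\to\infty$. Let the model be additive, with $d=1$, $m>2k$, and generic $\varphi\in C(D,\mathbb R^m)$. For any $0\le\eta_0<r$ and $c>m/(m-2k)$ there is a rule with $\eta\le\eta_0$ and $\sum\varepsilon_j\le2c(r-\eta_0)$.*

Here and below, *generic* refers to a countable intersection of open dense sets. The theorem applies even to rules which are defined only for polynomial data. It excludes Hölder estimates, logarithmic estimates, and every other modulus of continuity.

**Corollary 1.2** *Let $k\ge2$. Let $\varphi_1,\dots,\varphi_m\in C([0,1]^k)$ be any functions such that each continuous $h$ can be written as $\sum u_j\circ\varphi_j$ with $u_j\in C(D_j)$. Then no choice $h\mapsto(u_j)$ is uniformly continuous on any ball. Moreover, the representations of each $h$ form an affine space of infinite dimension.*

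Our second theorem is the continuous counterpart of the uniqueness and extrapolation theorem of [4]. For $D\subseteq[0,1]^n$, and white boxes defined on all of $[0,1]^n$, the spanned set is $\bar D:=\bigcap_j\varphi_j^{-1}(\varphi_j(D))$.

**Theorem 1.3** *Fix a $k$-cell $D\subseteq[0,1]^n$ with $k\ge2$. Consider the additive model with $m$ continuous single-input black boxes. For generic $\varphi\in C([0,1]^n,\mathbb R^m)$ the following holds.*

*(i) The data on $D$ determine the $u_j$ on $D_j$, up to additive constants, if and only if $k\ge m/2$.*

*(ii) Suppose $k<n$. Then the data on $D$ determine $h$ on $\bar D$ if and only if $k\ge m/2$.*

Thus the required dimension grows with the number of black boxes, although $d=1$.

The paper is organized as follows. Section 2 extracts a geometric consequence of (1.3), (1.4). Section 3 associates a finite game to each black box. In section 4 we play all these games at once, to produce two data sets which the black boxes cannot tell apart. Section 5 treats generic white boxes. The proofs are completed in section 6, and section 7 discusses the scope of the results.

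## 2 Fibres which cannot be blocked

In sections 2–5 we identify $D$ with $[0,1]^k$. A *ball* $K$ is a closed Euclidean ball of positive radius in the interior of $D$.

For compact $Z\subseteq D$, let $\lambda(Z)$ be the infimum of $\sum\operatorname{diam}B_i$ over finite covers of $Z$ by open Euclidean balls $B_i$. This *length* is subadditive. The orthogonal projection of $Z$ onto any line has measure at most $\lambda(Z)$. For $b\in C(D)$ we write $\lambda(b):=\lambda(\operatorname{supp}b)$.

**Lemma 2.1** *Let $K$ be a ball and $\varphi:D\to\mathbb R^e$ continuous, with $e<k$. Assume that $e=1$ and $\varphi$ is nonconstant on $K$, or that $\varphi$ is a topological submersion. Then there are a nonempty open set $J\subset\mathbb R^e$ and $\rho>0$ such that*

$$(\varphi^{-1}(s)\cap\operatorname{int}K)\setminus Z\neq\emptyset \tag{2.1}$$

*for all $s\in J$ and all compact $Z$ with $\lambda(Z)<\rho$. In particular $J\subseteq\varphi(\operatorname{int}K)$.*

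**Proof:** In the first case choose balls $K_0,K_1\subset\operatorname{int}K$ of equal radius $\rho$, with centres $c_0,c_1$, such that $\max_{K_0}\varphi<\min_{K_1}\varphi$. Let $J$ be the open interval between these values. Since $k\ge2$, there is a unit vector $w\perp c_1-c_0$. Each segment $[c_0+tw,c_1+tw]$ with $|t|\le\rho$ meets every fibre over $J$. Projection onto $w$ shows that one of these segments misses $Z$.

In the second case complete $\varphi$ to a chart $\chi=(\varphi,\chi')$ on an open subset of $\operatorname{int}K$. Choose a bounded open $J$ and a nondegenerate segment $I\subset\mathbb R^{k-e}$ with $\bar J\times I$ in the range of $\chi$. By compactness, the end points of the arcs $\chi^{-1}(\{s\}\times I)$, $s\in\bar J$, are at least some $\rho>0$ apart. Projection onto the line through the end points shows that no such arc lies in $Z$. ⊠

## 3 A game for one black box

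Our game is of Banach–Mazur type. Combining the strategies of several games into one play is an idea of Marks [11], from Borel combinatorics. The slowly varying weights are inspired by Kalton's interlacing argument [8]. For uniformly continuous sections of general quotient maps, see [7].

Let $H:=\{f\in C(D);\ 0\le f\le1\}$. Fix a compact set $Y\subset\mathbb R^e$, numbers $\delta>0$, $\varepsilon\ge0$, and a map $S:H\to C(Y)$ such that

$$\|f-\tilde f\|\le3\delta\quad\Longrightarrow\quad\|Sf-S\tilde f\|\le\varepsilon. \tag{3.1}$$

Subdividing the segment from $0$ to $f$ shows that $S$ is bounded.

A *position* is a pair $p=(J,\rho)$, where $J\subseteq Y$ is a nonempty open subset of $\mathbb R^e$ and $\rho>0$ is a *budget*. We write $(J',\rho')\le(J,\rho)$ if $J'\subseteq J$ and $\rho'\le\rho$. A *move* from $(J,\rho)$ consists of a function $b\in H$ and a new position $(J',\rho')$ with

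$$J'\subseteq J,\qquad\lambda(b)+\rho'\le\rho. \tag{3.2}$$

Choose an integer $M\ge1/\delta$, put $N:=2M-1$, and define the weights

$$\theta_t:=1-|t-M|/M,\qquad t=0,\dots,N+1. \tag{3.3}$$

Then $\theta_0=\theta_{N+1}=0$ and $\theta_M=1$. Consecutive weights differ by at most $\delta$.

A play starts from a given position and lasts $N$ rounds. In round $t$, the *challenger* makes a move with function $a_t$, and then the *responder* makes a move with function $b_t$. The *outcome* consists of the last open set $J_{\rm fin}$ and the function

$$f:=\max_{1\le t\le N}\theta_t\max(a_t,b_t)\in H. \tag{3.4}$$

A responder strategy *forces $S\ge v$* if each of its outcomes satisfies

$$S\tilde f\ge v\ \text{ on }J_{\rm fin},\quad\text{for all }\tilde f\in H\text{ with }\|\tilde f-f\|\le\delta. \tag{3.5}$$

Forcing $S\le v$ is defined in the same way. The next lemma shows that the order of play is worth at most $\varepsilon$.

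**Lemma 3.1** *For every position $p$ and every $\gamma>0$ there are a position $p'\le p$, a real number $V$, and two responder strategies from $p'$. One forces $S\ge V-\gamma$. The other forces $S\le V+2\gamma+\varepsilon$.*

**Proof:** Let $V(q)$ be the supremum of all $v$ such that the responder can force $S\ge v$ from position $q$. Since $S$ is bounded, so is $V(q)$. Choose $p'\le p$ such that $V:=V(p')$ satisfies

$$V(q)\le V+\gamma\quad\text{for all }q\le p. \tag{3.6}$$

The first strategy exists by definition of $V$.

To construct the second, put $v:=V+2\gamma$. Let the challenger open with a function $a_1$ and a position $q\le p'$. By (3.6), no responder strategy forces $S\ge v$ in a full $N$-round game from $q$. Games of finite length are determined, by backward induction. Hence there is a challenger strategy $\Sigma$ from $q$ all of whose outcomes violate (3.5).

Our responder now follows $\Sigma$. Thus $b_1,\dots,b_N$ are the challenger's moves in an auxiliary play from $q$, and $a_2,\dots,a_N$ are the first $N-1$ replies. Let $(f,J_{\rm fin})$ be the outcome of the actual play. Complete the auxiliary play by a last reply with zero function and an arbitrary nonempty open set $J'\subseteq J_{\rm fin}$. Since $\theta_0=0$, its outcome function is

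$$f'=\max_{1\le t\le N}\max(\theta_{t-1}a_t,\ \theta_tb_t).$$

Therefore $\|f'-f\|\le\delta$. By the choice of $\Sigma$ there are $s\in J'$ and $\tilde f'\in H$ with $\|\tilde f'-f'\|\le\delta$ and $S\tilde f'(s)<v$.

Now let $\tilde f\in H$ satisfy $\|\tilde f-f\|\le\delta$. Then $\|\tilde f-\tilde f'\|\le3\delta$, and (3.1) gives $S\tilde f(s)<v+\varepsilon$. Since $J'$ was arbitrary, this inequality holds on a dense subset of $J_{\rm fin}$. The function $S\tilde f$ is continuous, so $S\tilde f\le v+\varepsilon$ on all of $J_{\rm fin}$. ⊠

## 4 Simultaneous play

We now let a referee consult all $2m$ strategies in turn. Each strategy regards everything done by the others as the work of its own challenger. The strategies control the outputs of the black boxes, while lemma 2.1 leaves the referee in control of the data.

**Lemma 4.1** *Assume (1.3), (1.4). For $j=1,\dots,m$, let $S_j:H\to C(D_j)$ satisfy (3.1) with constants $\varepsilon_j'$ and a common $\delta$. For every ball $K$ and every $\gamma>0$ there are $f^0,f^1\in H$ and $x^0,x^1\in K$ such that*

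$$f^0(x^0)=0,\qquad f^1(x^1)=1, \tag{4.1}$$

$$|S_jf^1(\varphi_j(x^1))-S_jf^0(\varphi_j(x^0))|\le\varepsilon_j'+3\gamma\quad\text{for all }j. \tag{4.2}$$

**Proof:** Suppose some scalar $\varphi_j$ has a constant value $s$ on a ball inside $K$. Replace $K$ by that ball. Also replace $\varphi_j$ by the first coordinate, and $S_jf$ by the constant function with value $S_jf(s)$. This preserves (3.1), and does not change the quantities in (4.2). After at most $m$ such steps, lemma 2.1 applies to every $\varphi_j$ on every ball inside $K$.

*Starting positions.* Proceed successively for $j=1,\dots,m$. Lemma 2.1 provides a nonempty open $J\subseteq\varphi_j(\operatorname{int}K)$. Apply lemma 3.1 to $S_j$ and the position $(J,1)$. We obtain a position $(J_j,\rho_j)$, a number $V_j$, and two responder strategies. Shrink $K$ to a ball with $\varphi_j(K)\subseteq J_j$.

Call the final ball $K_0$, and put $\rho_0:=\min_j\rho_j$. Label the responders $i=1,\dots,2m$, and let $j(i)$ be the box of responder $i$.

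*The two experiments.* We run experiments $0$ and $1$ with these same strategies. In each, the referee maintains a ball $K$ and a budget $\rho$. They start at $K_0,\rho_0$ and only decrease.

Round $t=1,\dots,N$ begins with a function $b_{t,0}$ of the referee. It is zero, except in round $M$ of experiment $1$. There the referee picks $b_{M,0}\in H$ with $\lambda(b_{M,0})\le\rho/2$, equal to $1$ on a ball inside $K$. That ball becomes the new $K$, and $\rho$ is halved.

The referee then visits the responders $i=1,\dots,2m$ in order. Each visit has three steps.

- (a) Apply lemma 2.1 to $\varphi_{j(i)}$ and the current ball $K$, obtaining an open set $J$. If necessary, lower $\rho$ to the constant of that lemma.
- (b) Present to responder $i$ the challenger move with new position $(J,\rho)$ and function $a_{t,i}$. Here $a_{t,i}$ is the maximum of all functions played by the referee and the other responders since the previous visit to $i$, or since the start.
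- (c) Responder $i$ replies with a function $b_{t,i}$ and a position $(J',\rho')$. Replace $\rho$ by $\rho'$, and replace $K$ by a ball inside
$$(\operatorname{int}K\cap\varphi_{j(i)}^{-1}(J'))\setminus\operatorname{supp}b_{t,i}. \tag{4.3}$$

The open set (4.3) is nonempty by (2.1), because $J'\subseteq J$ and $\lambda(b_{t,i})<\rho$.

We check that the move in (b) is legal. By (c), or by the choice of $K_0$, the set $J\subseteq\varphi_{j(i)}(K)$ lies in the previous open set of responder $i$. The length of every function played in the meantime has been deducted from the budget. Subadditivity of $\lambda$ therefore gives (3.2).

*The result.* At the end of an experiment, pick $x$ in the last ball and put

$$f:=\max\{\theta_tb_{t,i};\ 1\le t\le N,\ 0\le i\le2m\}.$$

Let $f_i$ be the outcome (3.4) of the play seen by responder $i$. In $f_i$, the function $b_{t,i'}$ has weight $\theta_t$ if $i'\le i$, and weight $\theta_{t+1}$ if $i'>i$. This is also correct for $t=N$, because $\theta_{N+1}=0$. Hence $\|f-f_i\|\le\delta$. Moreover, $\varphi_{j(i)}(x)$ lies in the final open set of responder $i$. The two strategies of box $j$ therefore yield

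$$V_j-\gamma\ \le\ S_jf(\varphi_j(x))\ \le\ V_j+2\gamma+\varepsilon_j'.$$

The numbers $V_j$ are the same in both experiments, which proves (4.2).

In experiment $0$, the point $x$ avoids all supports, by (4.3). Thus $f(x)=0$. In experiment $1$, we have $\theta_Mb_{M,0}(x)=1$, and thus $f(x)=1$. This proves (4.1). ⊠

## 5 Genericity

In this section all $\varphi_j$ are scalar. A *relation* is a tuple of functions $g_j\in C(D_j)$ with

$$\sum_{j=1}^m g_j\circ\varphi_j=0\quad\text{on }D. \tag{5.1}$$

It is *trivial* if all $g_j$ are constant. Alternating sums over finite configurations are the standard obstruction to existence; see [5, 15]. We cut one edge of such a configuration, and obtain uniqueness instead.

**Lemma 5.1** *If $m\le2k$, then for generic $\varphi\in C(D,\mathbb R^m)$ every relation is trivial.*

**Proof:** For $\tau>0$, say that $\varphi$ has property $P(\tau)$ if the following holds. For every $s\in[\min\varphi_1+4\tau,\max\varphi_1-4\tau]$ there is $t\in D_1$ with $t\le s-\tau/2$, such that $g_1(s)=g_1(t)$ for every relation.

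Suppose $P(\tau)$ holds for arbitrarily small $\tau$. Fix a relation and a value $s<\max\varphi_1$ in $D_1$. For small such $\tau$, iteration gives $t\le\min\varphi_1+4\tau$ with $g_1(s)=g_1(t)$. By continuity, $g_1(s)=g_1(\min\varphi_1)$. Hence $g_1$ is constant.

By symmetry in the indices, it remains to prove the following claim. Given $\varphi^0$ and $\tau$, there is $\varphi^1$ with $\|\varphi^1-\varphi^0\|\le3\tau$ such that every $\varphi$ with $\|\varphi-\varphi^1\|<\tau/2$ has property $P(\tau)$. We use the maximum norm on $\mathbb R^m$.

Split $\{1,\dots,m\}=E\cup O$ into disjoint sets of at most $k$ elements, with $1\in E$. Consider the graph of the cube $\{0,1\}^m$. Let each vertex $w$ with even coordinate sum *control* the directions in $E$. Let each odd vertex control those in $O$. Then every edge is controlled by exactly one of its two ends.

Choose finitely many interior points $z\in D$ whose values $\varphi^0_1(z)$ are $\tau$-dense in $\varphi_1^0(D)$. Give them disjoint neighbourhoods on which $\varphi^0$ differs from $c=\varphi^0(z)$ by less than $\tau$. In each neighbourhood place disjoint closed cubes $Q_w$, $w\in\{0,1\}^m$. The cube $Q_w$ has one coordinate $y^w_j\in[-1,1]$ for each direction $j$ controlled by $w$, so its dimension is at most $k$. On $Q_w$ define

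$$\varphi^1_j:=\begin{cases}c_j+2\tau y^w_j,&\text{if $w$ controls }j,\\ c_1-2\tau,&\text{if }j=1,\ w=e_1,\\ c_j,&\text{otherwise,}\end{cases}$$

where $e_1=(1,0,\dots,0)$. Extend $\varphi^1-\varphi^0$ to $D$ with norm at most $3\tau$, by Tietze's theorem.

Let $\varphi=\varphi^1+\xi$ with $\|\xi\|<\tau/2$, and let $s$ be as in $P(\tau)$. Then $s\in\varphi_1^0(D)$, so $|s-c_1|\le\tau$ for one of the points $z$. We seek points $x^w\in Q_w$ near this $z$ such that $\varphi_j(x^w)=\varphi_j(x^{w'})$ along every edge $\{w,w'\}$ of direction $j$, except the edge $\{0,e_1\}$. On that edge we require $\varphi_1(x^0)=s$ instead. With $w$ the controlling end, these equations read

$$y^w_j=\frac{\xi_j(x^{w'})-\xi_j(x^w)}{2\tau},\qquad\text{respectively}\qquad y_1^0=\frac{s-c_1-\xi_1(x^0)}{2\tau}.$$

There is one equation for each unknown coordinate. The right-hand sides are continuous, with values in $[-1,1]$. Brouwer's fixed point theorem provides a solution.

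Evaluate (5.1) at the points $x^w$, and add with sign $+$ for even $w$ and $-$ for odd $w$. The two terms of each edge cancel, except on $\{0,e_1\}$. What remains is $g_1(s)=g_1(t)$, with

$$t=\varphi_1(x^{e_1})<c_1-3\tau/2\le s-\tau/2.$$

This proves the claim. ⊠

The complementary case is the theorem of Kolmogorov in its category form [6, 9, 13, 14]. We recall the argument because we need the norm bound.

**Lemma 5.2** *If $m>2k$, then generic $\varphi\in C(D,\mathbb R^m)$ have the following property. For every $\kappa>1/(m-2k)$, each $h\in C(D)$ can be written as $\sum u_j\circ\varphi_j$ with continuous $u_j$ and $\|u_j\|\le\kappa\|h\|$.*

**Proof:** For an integer $L$, delete from $[0,1]$ the intervals $(i/L,(i+1)/L)$ with $i\equiv j \pmod m$. The $k$-fold products of the remaining components form *family $j$*. Each point of $D$ is covered by at least $m-k$ families.

Generically, for infinitely many $L$, each $\varphi_j$ maps the members of family $j$ to disjoint sets. Indeed, this condition is open for fixed $L$. For large $L$, a small perturbation makes $\varphi_j$ constant on each member, with distinct values.

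For such $L$, pick a point $x_Q$ in each member $Q$ of family $j$. Put $u_j:=h(x_Q)/(m-k)$ on $\varphi_j(Q)$, and extend with norm at most $\|h\|/(m-k)$. At any point $x$, the terms of $m-k$ covering families add up to $h(x)$, with an error that tends to zero uniformly as $L\to\infty$. The other $k$ terms contribute at most $k\|h\|/(m-k)$.

For any $q$ with $k/(m-k)<q<1$, we can thus make the residual at most $q\|h\|$. Iteration on the residual gives an exact representation with $\|u_j\|\le\|h\|/((m-k)(1-q))$. The constant tends to $1/(m-2k)$ as $q\downarrow k/(m-k)$. ⊠

## 6 Proofs of theorems 1.1 and 1.3

**Proof of theorem 1.1:** For (i) and (ii) we may assume that all jumps are finite. Fix $\gamma>0$. Choose $0<\delta\le\gamma$ such that data in $\mathcal H$ at distance at most $8r\delta$ have images under $S_j$ at distance at most $\varepsilon_j+\gamma$, for all $j$.

For each $f\in H$ choose $h_f\in\mathcal H$ within $r\delta$ of $h_*+r(2f-1)$. The maps $f\mapsto S_jh_f$ satisfy (3.1) with constants $\varepsilon_j+\gamma$. Apply lemma 4.1 on a ball where $h_*$ oscillates by at most $\gamma$. We obtain $h^0,h^1\in\mathcal H$ and points $x^0,x^1$ such that

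$$h^1(x^1)-h^0(x^0)\ge2r-(2r+1)\gamma,\qquad|y^1_j-y^0_j|\le\varepsilon_j+4\gamma. \tag{6.1}$$

Here $y^\iota_j:=S_jh^\iota(\varphi_j(x^\iota))$ for $\iota=0,1$. By (1.5),

$$\psi(y^1)-\psi(y^0)\ge2(r-\eta)-(2r+1)\gamma. \tag{6.2}$$

For additive $\psi$, the left-hand side is at most $\sum\varepsilon_j+4m\gamma$. Letting $\gamma\to0$ proves (ii).

For (i), note that a uniformly continuous rule extends to the closed ball, and is therefore bounded. Thus $y^0,y^1$ remain in a fixed compact set, and $y^1-y^0\to0$ as $\gamma\to0$. Uniform continuity of $\psi$ on that set, together with (6.2), gives $\eta\ge r$.

For (iii), fix black boxes $u_j^*$ which represent $h_*$. Given $h$, represent $(1-\eta_0/r)(h-h_*)$ by lemma 5.2 with $\kappa=c/m$, and add the $u_j^*$. The misfit is at most $\eta_0$. Since $\|S_jh-u_j^*\|\le c(r-\eta_0)/m$, each jump is at most twice this number. ⊠

**Proof of corollary 1.2:** The first statement is theorem 1.1(i). For the second, consider the bounded linear surjection $T:(u_j)\mapsto\sum u_j\circ\varphi_j$. If its kernel had finite dimension, it would have a closed complement. By the open mapping theorem, $T$ would then have a bounded linear right inverse. This contradicts the first statement. ⊠

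**Proof of theorem 1.3:** Restricting $\varphi$ to a cell, and omitting some components, is a bounded linear surjection, hence an open map. Generic properties therefore pull back to $C([0,1]^n,\mathbb R^m)$.

Two solutions for the same data differ by a relation on $D$. If $m\le2k$, this relation is trivial by lemma 5.1. Its constants add up to zero, so the two outputs agree on $\bar D$.

Now let $m>2k$. By lemma 5.2 and corollary 1.2, the functions $\varphi_1,\dots,\varphi_{2k+1}$ have a nontrivial relation $(g_j)$ on $D$. This proves (i).

For (ii), we have $2k+1\le2n$. By lemma 5.1 we may assume that these $2k+1$ functions have only trivial relations on every $n$-dimensional box in $[0,1]^n$ with rational vertices. We may also assume the standard generic property that each $\varphi_j|_D$, $j\le m$, attains its maximum and its minimum only once. Remove these finitely many points from $D$. The remainder $D'$ is connected, because $k\ge2$. It is dense in $D$, and lies in the interior of $\bar D$ relative to $[0,1]^n$.

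Suppose $\sum g_j\circ\varphi_j$ vanished on $\bar D$. Each point of $D'$ has a rational box inside $\bar D$ as a relative neighbourhood. Hence each $g_j\circ\varphi_j$ would be locally constant on $D'$, and thus constant on $D$. This contradicts nontriviality. Adding $(g_j)$ to a solution therefore preserves the data on $D$, but changes the output on $\bar D$. ⊠

The central building block of [4] is the black-white-black tree, which has one more black box $v$ after $\psi$. Our lower bound extends to it under an a priori bound on $v$.

**Corollary 6.1** *Assume (1.3), (1.4), and consider the model*

$$h=v\big(\psi(u_1\circ\varphi_1,\dots,u_m\circ\varphi_m)\big).$$

*Let a rule choose $u_j=S_jh$, and choose $v=S_0h$ from an equicontinuous family in $C(\mathbb R)$. Suppose that $S_1,\dots,S_m$ and all maps $h\mapsto S_0h(t)$, $t\in\mathbb R$, are uniformly continuous on $\mathcal H$. Then the misfit is at least $r$.*

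**Proof:** The arguments of $v$ remain in a compact interval $I$, because $S_1,\dots,S_m$ are bounded. Given $\gamma>0$, equicontinuity provides a finite set $F\subset I$ such that two members of the family which are $4\gamma$-close on $F$ are $6\gamma$-close on $I$. Treat the maps $h\mapsto S_0h(t)$, $t\in F$, as rules for additional black boxes with constant scalar input.

The derivation of (6.1) now also gives $|S_0h^1-S_0h^0|\le6\gamma$ on $I$. As before, $\psi(y^1)-\psi(y^0)\to0$ as $\gamma\to0$. By equicontinuity, the difference of the two model outputs tends to zero. By (6.1), it is at least $2(r-\eta)-(2r+1)\gamma$. Hence $\eta\ge r$. ⊠

## 7 Summary and discussion

We have asked whether the identification theorem of [4] can be carried over to continuous boxes, where Kolmogorov's theorem makes existence available. For the models considered here there are two limits. Above dimension $d$, no uniformly continuous rule fits a ball of data better than the radius of that ball. For generic white boxes in the additive single-input model, uniqueness on a prescribed cell of dimension $k\ge2$ requires $k\ge m/2$.

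Assumption (1.3) cannot be dropped. On a small piece of a minimally transverse data base in the sense of [4], the input map $\varphi_1$ of a black box with $d$ inputs is injective. For the additive model, the rule $u_1=h\circ\varphi_1^{-1}$, $u_2=\dots=u_m=0$ is then exact and Lipschitz.

Nor can uniform continuity be weakened to continuity. By the theorem of Bartle and Graves [1], every bounded linear surjection between Banach spaces has a continuous right inverse. Kolmogorov's model thus has an exact continuous rule. This rule is uniformly continuous on each compact class of data, for example under a fixed bound on the Lipschitz norm. Theorem 1.1 shows that such a priori restrictions cannot be omitted, even if all data are smooth. In this sense the warning of [4] about stability persists where Vitushkin's argument no longer applies.

The rule in theorem 1.1(iii) makes no attempt at stability. Its jumps are bounded only because its black boxes are small. For large $m$, inequality (1.7) says that no rule improves substantially on it. For fixed $m$, we have not determined the best factor between $2$ and $2m/(m-2k)$.

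Our proofs require the maps $\varphi_j$ to be fixed before the data are seen. They do not cover multi-input black boxes without (1.4), or black boxes in series without equicontinuity. In theorem 1.3, genericity refers to all continuous maps $\varphi$, rather than to inner sums of the special form (1.1), and the data base is chosen before the white boxes.
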